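\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Fair Center Clustering in Sliding Windows\\ with Space Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair center is the version of $k$-center in which points are colored and each color has a quota of centers. Ceccarello, Pietracaprina, Pucci and Vison\`a gave a sliding-window $(3+\eps)$-approximation whose space is exponential in the doubling dimension. Such growth is unavoidable for algorithms that can only compare the stream points they hold. We show that it can be avoided when the algorithm knows the metric space from which the points come. If that space has doubling dimension $D$, we obtain ratio $3+\eps$ deterministically, in space \emph{quadratic} in $D$ and independent of the window size. In an arbitrary metric whose points are $b$-bit strings, the space is quadratic in $b$. These bounds carry a factor $2^{O(k\log^2k)}$. For space polynomial in $D$, we prove that a factor $2^{\Omega(k)}$ is necessary and that the constant $3$ is optimal. Space polynomial in both $k$ and $D$ suffices for ratio $5+\eps$, and the constant $5$ is optimal too. In Euclidean spaces of any dimension, we obtain ratio $3+\eps$ with a number of stored points polynomial in $k$.
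\end{abstract}

\section{Introduction}

A common way to summarize a dataset is to pick $k$ of its points so that every point is close to one of them. This is the $k$-center problem. When the data describe members of different groups, one may also want to prevent any group from dominating the summary. The \emph{fair center} problem does so by giving each point a color and bounding the number of centers of each color.

In the sliding window model, the data arrive one at a time and the summary must describe the last $n$ arrivals, using much less than $n$ space. Known algorithms match the accuracy of sequential ones by keeping a fine net of the window. The size of such a net is exponential in the dimension, so the saving vanishes once the dimension reaches about $\log n$. This paper shows how to keep the accuracy without keeping a net.

\subsection{Related work}

Fair center was proposed for data summarization in \cite{KAM}. It has polynomial-time $3$-approximations \cite{CLLW,JNN}, and improving on $3$ is NP-hard \cite{Thejaswi}. In insertion-only streams, ratio $3+\eps$ is attainable in two passes \cite{Kale,CKR} and ratio $5+\eps$ in one pass \cite{GLJC}. For Euclidean inputs, \cite{LJGC} reports a one-pass ratio of $1+2\sqrt2+\eps\approx3.83$, in time exponential in $k$.

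Unconstrained $k$-center in sliding windows was studied in \cite{CSS} for general metrics and in \cite{PPP} for doubling metrics. Giliberti, Hajiaghayi and Monemizadeh \cite{GHM} recently obtained ratio $4+\eps$ in general metrics, in space independent of $n$. They also strengthened a lower bound of \cite{CSS}: for $k\ge2$, ratio $4$ requires $\Omega(\sqrt{kn})$ stored points in the \emph{distance-oracle model}. In that model, the metric is accessible only through distances between stored stream points.

The closest work is that of Ceccarello et al.\ \cite{CPPV} (see also the thesis \cite{Cappellotto}). Their main result is a sliding-window $(3+\eps)$-approximation for fair center that stores
\[
O\bigl(k^2\,(c/\eps)^{D_W}\log\Delta\bigr)
\]
points. Here $c$ is a constant, $\Delta$ is the aspect ratio of the stream, and $D_W$ is the doubling dimension of the window. A variant with no dependence on $D_W$ has ratio $31+O(\eps)$.

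\subsection{Our contribution}

In many applications the metric space $\X$ is known beforehand: it is a normed space, a road network, or a set of strings under edit distance. An algorithm can then reason about points of $\X$ that never occur in the stream. We measure the local size of $\X$ by a parameter $\lambda$, defined in Section~\ref{sec:prelim}. It is $O(D\log(2/\eps)+\log k)$ if $\X$ has doubling dimension $D$, and $O(b+\log k)$ for every metric on $b$-bit strings. Let $\ell\le k$ be the number of colors. We prove the following.

\begin{itemize}
\item A deterministic $(3+\eps)$-approximation in space
\[
2^{O(k\log^2k)}\,\lambda^2\,\eps^{-1}\log\Delta
\]
(Theorems~\ref{thm:approx} and~\ref{thm:space}). For fixed $k$, this \emph{replaces $(c/\eps)^D$ by $D^2\eps^{-1}\log^2(2/\eps)$}, with the same ratio. This is our main result. Already for $\ell=1$, it goes below the barrier of $4$ that holds in the distance-oracle model.

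\item Three algorithms whose space is polynomial in $k$ (Theorem~\ref{thm:poly}). The first has ratio $5+\eps$ in every metric and uses space $O(k^2\ell\lambda^2\eps^{-1}\log\Delta)$. The second has ratio $3+\eps$ when balls have bounded VC dimension, as in planar graphs. The third has ratio $3+\eps$ in Euclidean space and stores $(k/\eps)^{O(1/\eps^2)}\log\Delta$ points, \emph{whatever the dimension}.

\item Lower bounds that hold although $\X$ is known and small (Theorem~\ref{thm:lb}). Ratios below $3$ need space $2^{\Omega(D)}$ even for $k=3$. Ratios below $4$ need space $2^{\Omega(\min\{k,D\})}$. Ratios below $5$ need space $2^{\Omega(\min\{\sqrt k,D\})}$.
\end{itemize}

Together with \cite{CPPV}, these results settle the exponential part of the space for every fixed ratio strictly between $3$ and $4$: the exponent is $\min\{k,D\}$, up to a factor $O(\log^2k)$.

The improvement concerns space, and it has a price. We assume access to $\X$, and our $D$ is the dimension of $\X$ rather than of the window. Some such assumption is necessary, because every window has $D_W\le\log_2n$, so the bound of \cite{GHM} is $2^{\Omega(D_W)}$. Outside the Euclidean case our update time is still exponential in $D$. The algorithm of \cite{CPPV} remains preferable when $D_W$ is small compared with $k$.

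We borrow several tools. Radius guessing and newest representatives are used as in \cite{CSS,CPPV}. Our weight doubling is that of Clarkson \cite{Clarkson} and of Br\"onnimann and Goodrich \cite{BG}, applied online in the spirit of \cite{AAABN}. Covering old points by newer ones, with greedy scans started at selected times, appears in \cite{GHM}. Choosing a center next to a stored pivot follows \cite{CLLW,Kale,CKR,GLJC}, and enumerating centers from one greedy net per color appears in \cite{LJGC}. The new steps are to use the weights to locate optimal centers before they arrive, and a tree that uses the same weights to cover every suffix of a stream segment within twice the guessed radius.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} describes and analyzes the main algorithm, and then its variants. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

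\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem definition}
Let $(\X,d)$ be a metric space, and write $d(x,C)=\min_{c\in C}d(x,c)$, with $d(x,\emptyset)=\infty$. Each input point has one of $\ell$ colors. Color $i$ has an integer quota $k_i\ge1$, and $k=\sum_ik_i$. A set is \emph{fair} if it has at most $k_i$ points of color $i$ for every $i$. The \emph{radius} of $C\subseteq W$ is $\max_{x\in W}d(x,C)$, and $\OPT_W$ is the least radius of a fair subset of $W$.

\paragraph{Sliding windows model}
One point arrives at each time step, and $t(x)$ is the arrival time of $x$. Different arrivals count as different points. At time $t$, the window $W_t$ consists of the arrivals from time $\max\{1,t-n+1\}$ on. As in the exposition of \cite{CPPV}, nonzero distances in the stream lie in a known range $[d_{\min},d_{\max}]$, and $\Delta=d_{\max}/d_{\min}$. To simplify the bounds we take $k,\Delta\ge2$. Fix $\eps\in(0,1)$, put $\delta=\eps/20$, and define the $O(\eps^{-1}\log\Delta)$ guesses
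\[
\Gamma=\bigl\{(1+\delta)^jd_{\min}/6\;:\;0\le j\le\lceil\log_{1+\delta}(6\Delta)\rceil\bigr\}.
\]

\paragraph{Known metric spaces}
A \emph{grid} for a guess $\gamma$ is a set $Y\subseteq\X$ with a map $\pi:\X\to Y$ such that $d(x,\pi(x))\le\delta\gamma$ for all $x$. We assume a grid for each guess, in which at most $M$ grid points lie within $2\gamma$ of any grid point. The algorithm can evaluate $d$ and $\pi$, and can list these neighbors in a fixed order. We set
\[
\lambda=\log_2(2kM).
\]
There are two main examples.
\begin{itemize}
\item If points are $b$-bit strings, take $Y=\X$ and $M=2^b$. A routine for $d$ is all that is needed, since neighbors can be listed by trying every string.
\item Suppose $\X$ has \emph{doubling dimension} $D\ge1$, that is, every ball is covered by $2^D$ balls of half its radius. A maximal $\delta\gamma$-separated set is then a grid with $\log M=O(D\log(2/\eps))$. In $\mathbb R^D$ with an $\ell_p$ norm, a cubic lattice gives the same bound.
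\end{itemize}
Space is counted in words. A word holds a point, a time stamp, or $O(\lambda)$ bits.

\paragraph{Testers}
A \emph{$\rho$-tester for radius $r$} is a streaming algorithm that, when queried at time $t$, either fails or returns a fair subset of $W_t$ of radius at most $\rho r$. It must not fail if $\OPT_{W_t}\le r$.

\begin{lemma}\label{lem:guess}
Let $\rho\le5$. For each $\gamma\in\Gamma$, run a $\rho$-tester for radius $r=(1+2\delta)\gamma$ on the stream rounded by $\pi$, keeping each stored point's original location. The answer of the smallest guess that does not fail is a $(\rho+\eps)$-approximation.
\end{lemma}
\begin{proof}
Rounding changes distances by at most $2\delta\gamma$. So no guess $\gamma\ge\OPT_{W_t}$ fails, and an answer for $\gamma$ has true radius at most $(\rho+12\delta)\gamma$. If $\OPT_{W_t}=0$, the first guess gives a radius below $d_{\min}$, hence zero. Otherwise the selected guess is at most $(1+\delta)\OPT_{W_t}$, and $(\rho+12\delta)(1+\delta)\le\rho+\eps$.
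\end{proof}

\section{Fair center in known metric spaces}\label{sec:main}

By Lemma~\ref{lem:guess}, it suffices to build a $3$-tester for a fixed $r$ and a stream of points of a grid $Y$. Let $B(x)=\{z\in Y:d(x,z)\le r\}$, so that $|B(x)|\le M$. Given a probability distribution $\mu$ on $Y$, call $x\in Y$ \emph{heavy} if $\mu(B(x))\ge1/(2k)$.

\subsection{Algorithm}

We cut the stream into segments, each with a distribution under which all its points are heavy. Consider the segment in which the window begins. The optimal centers inside it are heavy, so we can guess grid points within $r$ of them when the segment opens. These guesses never expire. A window point far from all the guesses must be served by an optimal center that arrives after the segment. We summarize such points by a few unexpired ones, and use the summary to choose the remaining centers.

\paragraph{Epochs and segments}
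The stream is divided into \emph{epochs}. The current epoch has a list $P$ of \emph{markers}, initially empty. For $z\in Y$ let
\[
h_P(z)=|\{p\in P:d(p,z)\le r\}|,\qquad \omega_P(z)=2^{h_P(z)}-1,
\]
and for $P\ne\emptyset$ let $\mu_P$ be the distribution proportional to $\omega_P$. An arriving point is added to $P$ if $P$ is empty or the point is not heavy for $\mu_P$. The epoch ends with this point if afterwards $\max_zh_P(z)<|P|/k$.

Each marker forms a \emph{segment} by itself, whose distribution is the point mass at the marker. Each maximal sequence of consecutive non-markers forms a segment with distribution $\mu_P$. Thus every point is heavy for the distribution of its segment. Only the current epoch and the last completed one are \emph{retained}.

\paragraph{Filters and representatives}
When a segment $\sigma$ opens, we compute for its distribution the sets $H_1,\dots,H_m\subseteq Y$ of Lemma~\ref{lem:hubs}(b). Their elements are called \emph{hubs}. A \emph{filter} of $\sigma$ is a subset $Z$ of a single $H_j$ with $0\le|Z|\le k$. A point $x$ \emph{escapes} $Z$ if $d(x,Z)>2r$. For each hub $z$ and color $i$, we keep the newest point $\mathrm{rep}_\sigma(z,i)$ of $\sigma$ that has color $i$ and lies in $B(z)$, if there is one.

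\paragraph{Trees}
Let $\mu$ be the distribution of $\sigma$, and let $\theta=1/(4k)$. For each filter $Z$, the points of $\sigma$ that escape $Z$ are inserted at the root of a tree $T_{\sigma,Z}$. A node $v$ has a region $U_v\subseteq Y$, an \emph{open list} $K_v$ of points, and possibly a \emph{closed list} $K'_v$. A new node has an empty open list and no closed list. The root has region $Y$. Each child of $v$ is attached to a point in one of the lists of $v$. Write
\[
R_v=U_v\setminus\bigcup_{a\in K_v}B(a).
\]
Procedure \textsc{Insert}$(v,x)$ is as follows.
\begin{enumerate}
\item If $\mu(B(x)\cap R_v)<\theta\mu(R_v)$, call \textsc{Insert}$(v',x)$ on the child $v'$ attached to the last point of $K_v$, and return.
\item Append $x$ to $K_v$, which shrinks $R_v$.
\item If still $\mu(R_v)\ge\theta$, attach to $x$ a new child with region $U_v\setminus R_v$. Otherwise delete $K'_v$ and the subtrees attached to it, make $K_v$ (with its subtrees) the closed list, and start an empty open list.
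\end{enumerate}
Regions are not stored, since they are determined by the lists along the path from the root. For each point $a$ in a list of the tree we also keep a greedy set $G_a$. It starts as $\{a\}$, and each point inserted in the tree later is added to it if it is farther than $2r$ from $G_a$.

For a time $s$, define a set $A_{\sigma,Z}(s)$ as follows. If no listed point arrived at time $s$ or later, the set is empty. Otherwise let $a$ be the oldest listed point with $t(a)\ge s$, and descend from the root. At node $v$, if $K'_v$ exists and all its points arrived at time $s$ or later, return $G_a\cup K'_v$. If not, move to the child attached to the newest point of $K'_v\cup K_v$ that arrived before $s$. If there is no such point or no such child, return $G_a$.

\paragraph{Runs}
The \emph{tail} of $\sigma$ consists of all points that have arrived after $\sigma$. For each color $i$ we keep a list $F_i$. A tail point of color $i$ is appended to $F_i$ if it is farther than $2r$ from $F_i$ and $|F_i|<k$.

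A \emph{plan} for a set $A$ has $q$ \emph{slots}, with $0\le q\le k$. For each slot $j$ it specifies a color $i_j$, a rank $e_j\in\{1,\dots,k\}$, and a set $A_j$ of \emph{anchors}. The sets $A_j$ partition $A$ and may be empty. The plan also specifies a queue of distinct slots.

When $\sigma$ ends, we start a \emph{run} for every filter $Z$, every distinct value $A$ of $A_{\sigma,Z}(\cdot)$, and every plan for $A$. All slots are initially vacant. The run handles each tail point $x$, after the lists $F_i$ have been updated, in three steps.
\begin{enumerate}
\item[(R1)] Fill with $x$ every vacant slot $j$ such that $A_j=\emptyset$ and $x$ is the $e_j$-th point of $F_{i_j}$.
\item[(R2)] Suppose $x$ escapes $Z$, is farther than $2r$ from all anchors, and is farther than $3r$ from all points that fill slots. Then take the next slot $j$ from the queue and set $A_j=\{x\}$. Abandon the run instead if the queue is empty, or if $j$ is filled or already has anchors.
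\item[(R3)] Fill with $x$ every vacant slot $j$ such that $\emptyset\ne A_j\subseteq B(x)$ and $x$ has color $i_j$.
\end{enumerate}
A run that is not abandoned and has no vacant slot \emph{reports} the set of points that fill its slots.

\paragraph{Update procedure}
When $x$ arrives, we first determine its segment. If this segment is new, we start the runs of the previous one and compute the new hubs. We then update the representatives and trees of the segment of $x$, and pass $x$ to the runs of all earlier retained segments. Finally, if $x$ ends its epoch, we delete the preceding epoch.

\paragraph{Query procedure}
Let $s$ be the time at which the window starts, and let $\sigma$ be the segment containing the arrival at time $s$. Fail if $\sigma$ is not retained. If $\sigma$ is the newest segment, create its runs temporarily, with an empty tail. Look for
\begin{itemize}
\item a filter $Z$ of $\sigma$,
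\item a set $C$ reported by a run for $Z$ and $A_{\sigma,Z}(s)$, and
\item a color $i_z$ for each $z\in Z$, with $\mathrm{rep}_\sigma(z,i_z)\in W_t$,
\end{itemize}
such that $C\cup\{\mathrm{rep}_\sigma(z,i_z):z\in Z\}$ is fair. Return this set, or fail if there is none.

\subsection{Analysis}

We first show that few segments are retained, and that they suffice.

\begin{lemma}\label{lem:epochs}
{\rm(a)} An epoch has at most $5k\lambda$ markers, and hence $O(k\lambda)$ segments.
{\rm(b)} If $\OPT_{W_t}\le r$, then $W_t$ lies within the retained epochs.
\end{lemma}
\begin{proof}
A new marker $x$ changes $\omega_P(z)$ to $2\omega_P(z)+1$ for $z\in B(x)$. Before the change, $B(x)$ holds at most a fraction $1/(2k)$ of the total weight. So the total weight $\Phi_j$ after $j$ markers satisfies $\Phi_j\le(1+\frac1{2k})\Phi_{j-1}+M$, with $\Phi_0=0$. This gives $\Phi_j\le2kM(e^{j/(2k)}-1)$. If the epoch does not end at its $j$-th marker, some $z$ has $h_P(z)\ge j/k$, so
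\[
2^{j/k}\le1+\Phi_j\le2kM\,e^{j/(2k)}.
\]
Since $1-\frac12\log_2e>\frac14$, we get $j\le4k\lambda$, which proves (a).

If $W_t$ contained a whole completed epoch, one of the at most $k$ optimal centers would be within $r$ of at least $|P|/k$ of its markers. The stopping rule excludes this, which proves (b).
\end{proof}

\begin{lemma}\label{lem:hubs}
For the distribution $\mu$ of a segment, the following can be computed in time $2^{O(\lambda)}$, and in space proportional to the size of the output plus $k\lambda$:
\begin{enumerate}
\item[{\rm(a)}] a set $H\subseteq Y$ of size $O(k\lambda)$ that meets $B(x)$ for every heavy $x$;
\item[{\rm(b)}] sets $H_1,\dots,H_m\subseteq Y$ of size $O(k\log k)$, with $m=O(k\lambda)$, such that for every set $C$ of at most $k$ heavy points, some $H_j$ meets $B(c)$ for all $c\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The support of $\mu$ has at most $5k\lambda M$ points. So at most $N=5k\lambda M^2=2^{O(\lambda)}$ grid points are heavy. Say that $z$ \emph{hits} $x$ if $z\in B(x)$. A point drawn from $\mu$ hits each heavy point with probability at least $1/(2k)$. Hence, for any nonnegative weights on the heavy points, some point of the support hits a fraction at least $1/(2k)$ of the weight. After $g$ greedy choices, a fraction at most $e^{-g/(2k)}$ is missed. Unit weights and $g=\lfloor2k\ln N\rfloor+1$ give (a).

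For (b), build $H_j$ with $g=\lceil2k\ln(2k)\rceil$ choices, giving $x$ weight $2^{f(x)}$, where $f(x)$ counts the sets built so far that miss $x$. Each round multiplies the total weight by at most $1+1/(2k)$. After $m=\lceil4k\log_2N\rceil$ rounds, every heavy $x$ satisfies
\[
2^{f(x)}\le Ne^{m/(2k)}<2^{m/k}.
\]
So each point of $C$ is missed by fewer than $m/k$ sets, and some set misses none of them.

All weights are $O(k\lambda)$-bit integers that can be recomputed from the markers and the output so far. The support and the heavy points are enumerated by listing neighbors. Repetitions are detected by restarting the enumeration, so no table is needed.
\end{proof}

The next lemma is the key step. Replacing an expired pivot by its newest neighbor would give distance $4r$. The tree achieves $2r$.

\begin{lemma}\label{lem:tree}
Each tree $T_{\sigma,Z}$ occupies $2^{O(k\log k)}$ words, and $A_{\sigma,Z}(\cdot)$ takes $2^{O(k\log k)}$ values. For any $s$, let $E$ be the set of points of $\sigma$ that escape $Z$ and arrived at time $s$ or later. Then $A=A_{\sigma,Z}(s)$ satisfies
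\[
A\subseteq E,\qquad |A|=O(k\log k),\qquad d(x,A)\le2r\ \text{ for all }x\in E.
\]
\end{lemma}
\begin{proof}
Every point $x$ passed to a node $v$ satisfies
\[
\mu(B(x)\setminus U_v)\le\theta\,\mu(Y\setminus U_v).
\]
This is trivial at the root. It is preserved in Step~1, because $Y\setminus U_{v'}$ is the disjoint union of $Y\setminus U_v$ and $R_v$. Since $\mu(B(x))\ge2\theta$, it follows that
\begin{equation}\label{eq:inside}
\mu(B(x)\cap U_v)\ge\theta.
\end{equation}
In particular, the test in Step~1 is false when $K_v$ is empty. When $K_v$ is not empty, its last point has a child. So \textsc{Insert} is well defined.

The balls $B(p)$ with $p\in K'_v$ cover all of $U_v$ except a set of measure less than $\theta$. By \eqref{eq:inside}, one of them meets $B(x)$. Therefore, whenever $K'_v$ exists,
\begin{equation}\label{eq:closed}
d(x,K'_v)\le2r\quad\text{for every $x$ ever passed to $v$.}
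\end{equation}

Each append multiplies $\mu(R_v)$ by at most $1-\theta$, so a list has at most $\theta^{-1}\ln\theta^{-1}+1=O(k\log k)$ points. The measure of the region drops by at least $\theta$ from parent to child, so the depth is at most $4k$. The tree thus has $2^{O(k\log k)}$ listed points. The points of a set $G_a$ are heavy and their balls are disjoint, so $|G_a|\le2k$. Also, $A_{\sigma,Z}(s)$ depends on $s$ only through comparisons with arrival times of listed points. This proves all the size bounds, and $A\subseteq E$ holds by construction.

It remains to prove the covering property, for $E\ne\emptyset$. The newest inserted point is always listed, so the point $a$ in the definition of $A$ exists. The set $G_a$ is within $2r$ of all points of $E$ from $a$ on. Let $I$ be the set of points of $E$ older than $a$, and assume $I\neq\emptyset$. No point of $I$ is listed.

We claim that all of $I$ was passed to every node visited by the descent, and that the descent ends by returning a closed list. All of $I$ was passed to the root. Suppose it was passed to $v$, and that the descent does not return $K'_v$. Then either $v$ has no closed list and has deleted nothing, or $K'_v$ begins before time $s$. Points deleted at $v$ precede all points of $K'_v$. So in both cases, the lists of $v$ still contain every point appended there at time $s$ or later, and also the last point $p$ appended there before $s$, if any. It follows that no point of $I$ was appended at $v$. Hence $p$ exists, and Step~1 passed all of $I$ to the child attached to $p$. This child is the next node of the descent.

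The depth is finite, so the claim follows. By \eqref{eq:closed}, the returned closed list is within $2r$ of all of $I$.
\end{proof}

\begin{lemma}\label{lem:runs}
Consider the runs of a segment for a filter $Z$ and a set $A$.
\begin{enumerate}
\item[{\rm(a)}] A reported set is within $r$ of every point of $A$, and within $3r$ of every tail point that escapes $Z$.
\item[{\rm(b)}] Suppose the tail can be covered by $k$ balls of radius $r$. Let $C^*$ be a set of at most $k$ tail points that is within $r$ of every point of $A$ and of every tail point that escapes $Z$. Then some reported set has no more points of any color than $C^*$ has.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A slot with anchors can be filled only by (R3), and receives no anchor afterwards. So a reported set is within $r$ of all anchors. By (R2), every escaping tail point is within $2r$ of an anchor or within $3r$ of a point that fills a slot.

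(b) Let $C^*=\{c_1,\dots,c_q\}$. We describe a plan with $q$ slots. Let $i_j$ be the color of $c_j$, and partition $A$ so that $A_j\subseteq B(c_j)$. The tail has no $k+1$ points at pairwise distance more than $2r$, so the cap on $|F_i|$ never rejects a point. Hence $F_{i_j}$ has a point within $2r$ of $c_j$ that arrived no later than $c_j$. Let $e_j$ be its rank.

We define the queue by following the run, maintaining two invariants for every $j$: that $A_j\subseteq B(c_j)$, and that the point filling slot $j$, if any, is within $2r$ of $c_j$. Step (R1) preserves them by the choice of $e_j$. Step (R3) preserves them because $x$ and $c_j$ are both within $r$ of an anchor.

When (R2) applies to $x$, choose $j$ with $d(x,c_j)\le r$. Slot $j$ is vacant, since otherwise its point would be within $3r$ of $x$. It has no anchors, since they would be within $2r$ of $x$. In particular it has not yet been taken from the queue. Make it the next entry. The run is then not abandoned, and the invariants still hold.

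Finally, consider the arrival of $c_j$. If slot $j$ is vacant after (R1), then it has anchors, since otherwise the $e_j$-th point of $F_{i_j}$ would have filled it. So (R3) fills it. Every slot $j$ is therefore filled, with a point of color $i_j$.
\end{proof}

\begin{theorem}\label{thm:approx}
The algorithm is a $3$-tester. Consequently, when it is run for all guesses in $\Gamma$, it returns at any time $t$ a $(3+\eps)$-approximate solution to fair center for $W_t$.
\end{theorem}
\begin{proof}
Suppose a query returns a set, built from $\sigma$, $Z$, $A=A_{\sigma,Z}(s)$ and $C$. The set is fair. It lies in $W_t$, because the tail of $\sigma$ does. Let $x\in W_t$. There are three cases.
\begin{itemize}
\item If $x$ does not escape $Z$, it is within $2r$ of some $z\in Z$, and so within $3r$ of $\mathrm{rep}_\sigma(z,i_z)$.
\item If $x$ escapes $Z$ and lies in $\sigma$, then $d(x,A)\le2r$ by Lemma~\ref{lem:tree}, and so $d(x,C)\le3r$ by Lemma~\ref{lem:runs}(a).
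\item If $x$ escapes $Z$ and lies in the tail, then $d(x,C)\le3r$ by Lemma~\ref{lem:runs}(a).
\end{itemize}

Now suppose $\OPT_{W_t}\le r$. By Lemma~\ref{lem:epochs}, $\sigma$ is retained. Split an optimal solution into the part $C_1$ in $\sigma$ and the part $C_2$ in its tail. The points of $C_1$ are heavy, so Lemma~\ref{lem:hubs}(b) provides a filter $Z=\{z_c:c\in C_1\}$ with $d(c,z_c)\le r$. For each $z\in Z$, pick one $c\in C_1$ with $z_c=z$, and let $i_z$ be its color. Then $\mathrm{rep}_\sigma(z,i_z)$ exists and is no older than $c$, so it is in $W_t$.

A window point that escapes $Z$ is farther than $r$ from $C_1$, and hence within $r$ of $C_2$. By Lemma~\ref{lem:tree}, this applies to every point of $A_{\sigma,Z}(s)$. Lemma~\ref{lem:runs}(b), with $C^*=C_2$, gives a reported set $C$. Together with the chosen representatives, it has no more points of any color than $C_1\cup C_2$. So the query does not fail. The second assertion follows from Lemma~\ref{lem:guess}.
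\end{proof}

\begin{theorem}\label{thm:space}
Over all guesses, the space and the query time are at most
\[
2^{O(k\log^2k)}\,\lambda^2\,\eps^{-1}\log\Delta ,
\]
and the update time is at most $2^{O(\lambda+k\log^2k)}\,\eps^{-1}\log\Delta$.
\end{theorem}
\begin{proof}
Fix a guess. There are $O(k\lambda)$ retained segments. Each has $O(k^2\ell\lambda\log k)$ representatives and $2^{O(k\log k)}\lambda$ filters. Each filter has a tree of size $2^{O(k\log k)}$ and gives rise to $2^{O(k\log k)}$ sets $A$. Since $\ell\le k$ and $|A|=O(k\log k)$, each $A$ has $k^{O(k)}k^{|A|}=2^{O(k\log^2k)}$ plans. A run occupies $O(k\log k)$ words. Multiplying gives the space bound.

A query tries at most $\ell^k$ colorings for each run of one segment. An update invokes Lemma~\ref{lem:hubs} at most once. Apart from that, it spends time $2^{O(\lambda)}$ per tree node visited, and time polynomial in $k$ per run created or advanced.
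\end{proof}

\begin{corollary}
Fair center has a deterministic sliding-window $(3+\eps)$-approximation in space
\[
2^{O(k\log^2k)}\,D^2\,\eps^{-1}\log^2(2/\eps)\,\log\Delta
\]
in every known metric space of doubling dimension $D$, and in space $2^{O(k\log^2k)}\,b^2\,\eps^{-1}\log\Delta$ in every known metric space on $b$-bit strings.
\end{corollary}

\subsection{Variants with space polynomial in $k$}

The exponential factor can be removed by accepting ratio $5$, or by using the structure of $\X$.

\begin{theorem}\label{thm:poly}
Fair center has deterministic sliding-window algorithms with the following guarantees.
\begin{enumerate}
\item[{\rm(a)}] Ratio $5+\eps$ and space $O(k^2\ell\lambda^2\eps^{-1}\log\Delta)$, in every known metric space.
\item[{\rm(b)}] Ratio $3+\eps$ and space $(k\lambda)^{O(\kappa)}\eps^{-1}\log\Delta$, if the balls of $\X$ have VC dimension at most $\kappa$, where $\kappa\ge1$.
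\item[{\rm(c)}] Ratio $3+\eps$ and space $(k/\eps)^{O(1/\eps^2)}\log\Delta$, in Euclidean space of any dimension. The same bound holds for the number of vector operations per update.
\end{enumerate}
In each case, the query time is the space bound raised to the power $O(k)$.
\end{theorem}

Balls in a $K_h$-minor-free graph have VC dimension at most $h-1$ \cite{CEV,BT}. On planar graphs, for example, the space in (b) is therefore polynomial in $k$ and in the logarithm of the number of vertices.

\begin{proof}
All three testers give each arriving point a \emph{signature}. They use a relation ``$c$ serves $x$'' that depends only on the two signatures and has two properties:
\begin{enumerate}
\item[(S1)] if $c$ serves $x$, then $d(x,c)\le\rho r$;
\item[(S2)] if $x$ and $c$ lie in the same or consecutive epochs and $d(x,c)\le r$, then $c$ serves $x$.
\end{enumerate}
For each retained epoch, color and signature, we keep the newest point. A query fails if the window extends beyond the retained epochs. Otherwise, let $Q$ be the set of kept points in $W_t$. The query searches for a fair $C\subseteq Q$ such that every point of $Q$ is served by a point of $C$.

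Every window point has the color and signature of some point of $Q$. So (S1) shows that such a $C$ has radius at most $\rho r$. If $\OPT_{W_t}\le r$, replace each optimal center by its counterpart in $Q$. By Lemma~\ref{lem:epochs}(b) and (S2), this yields a valid $C$. We thus have a $\rho$-tester, and it remains to define and count the signatures.

\smallskip\noindent(a) Take as hubs of a segment the set $H$ of Lemma~\ref{lem:hubs}(a). The signature of $x$ is a hub $z(x)\in B(x)$ of its segment. Let $c$ serve $x$ if $d(z(x),z(c))\le3r$. Then (S1) and (S2) hold with $\rho=5$, and an epoch has $O(k^2\lambda^2)$ signatures.

\smallskip\noindent(b) Call a hub \emph{available} to $x$ if it belongs to the epoch of $x$ or the previous one, and exists once $z(x)$ has been chosen. Let $S(x)$ be the set of available hubs within $2r$ of $x$. The signature is $(z(x),S(x))$, and
\begin{equation}\label{eq:serve}
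c\text{ serves }x\quad\Longleftrightarrow\quad z(c)\in S(x)\ \text{ or }\ z(x)\in S(c).
\end{equation}
Property (S1) holds with $\rho=3$. For (S2), the hub of the earlier of the two points is available to the later one and is within $2r$ of it. During an epoch, the set of available hubs takes $O(k\lambda)$ values, each of size $O(k^2\lambda^2)$. By the Sauer--Shelah lemma, balls cut at most $(u+1)^\kappa$ subsets from a set of size $u$. So there are $(k\lambda)^{O(\kappa)}$ signatures.

\smallskip\noindent(c) Here we use no grid, set $r=\gamma$, and redefine the epochs, in the spirit of core-sets for enclosing balls \cite{BC}. Let $h=\lceil4/\delta^2\rceil$. The hubs of an epoch are the centroids of its nonempty sets of at most $h$ markers with diameter at most $2r$. A point becomes a marker if no hub of the current epoch is within $(1+\delta)r$ of it. A marker is itself a hub, so every point $x$ gets a hub $z(x)$ within $(1+\delta)r$. The epoch ends at its $(kh+1)$-th marker.

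To see that Lemma~\ref{lem:epochs}(b) still holds, suppose $k$ balls of radius $r$ cover a completed epoch. One of them contains $J=h+1$ markers $p_1,\dots,p_J$, listed in order of arrival. Let $\bar p_j$ be the centroid of the first $j$. For $j<J$, it is a hub when $p_{j+1}$ arrives. The usual update formula for the variance gives
\[
Jr^2\ \ge\ \sum_{j=1}^J\|p_j-\bar p_J\|^2=\sum_{j=1}^{J-1}\frac j{j+1}\|p_{j+1}-\bar p_j\|^2\ >\ (1+\delta)^2r^2\,(J-2\sqrt J).
\]
This is impossible, since $2\sqrt J\le\delta J$ and $(1+\delta)^2(1-\delta)\ge1$.

We again use the signature $(z(x),S(x))$ and the relation \eqref{eq:serve}, but we compute $S(x)$ from a perceptron approximation of $x$. Translate and scale so that $z(x)=0$ and $r=1$. Start from $y=0$. While some marker $p$ of the two retained epochs has $\|p\|\le6$ and $|\langle x-y,p\rangle|>\delta/4$, add $\pm(\delta/144)p$ to $y$, with the sign of that inner product. Each step lowers $\|x-y\|^2$ by at least $\delta^2/576$, so there are $O(1/\delta^2)$ steps.

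An available hub $z$ with $\|z\|\le4$ is an average of markers of norm at most $6$. So at the end $|\langle x-y,z\rangle|\le\delta/4$. Let $\nu$ be $\|x\|^2$ rounded down to a multiple of $\delta/2$. Then $\phi(z)=\nu-2\langle y,z\rangle+\|z\|^2$ is within $\delta$ of $\|x-z\|^2$. Put
\[
S(x)=\{z\text{ available}:\ \|z\|\le4,\ \phi(z)\le(2+\delta)^2+\delta\}.
\]
This set contains all available hubs within $2+\delta$ of $x$, and only hubs within $2+2\delta$ of $x$. So (S1) and (S2) hold with $\rho=3+3\delta$. The argument of Lemma~\ref{lem:guess} gives ratio $(3+3\delta)(1+\delta)\le3+\eps$.

Within an epoch, a signature is determined by the number of markers so far, the hub $z(x)$, the sequence of steps, and $\nu$. There are $(k/\eps)^{O(1/\eps^2)}$ possibilities, and the same bound holds for the number of hubs.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The next theorem applies to randomized algorithms that know $\X$, have unlimited time, and return a fair subset of the window within the stated ratio with probability at least $2/3$. To be relevant to Section~\ref{sec:main}, all hard streams must live in one small metric space.

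\begin{theorem}\label{thm:lb}
The following bounds hold in fixed metric spaces of aspect ratio at most $5$.
\begin{enumerate}
\item[{\rm(a)}] A ratio below $3$ requires $\Omega(n)$ bits, with $k=3$ and $|\X|=O(n)$.
\item[{\rm(b)}] For every $q$, a ratio below $4$ requires $\Omega(2^q)$ bits, with $k=O(q)$ and $n,|\X|=2^{O(q)}$.
\item[{\rm(c)}] For every $q$, a ratio below $5$ requires $\Omega(2^q)$ bits, with $k=O(q^2)$ and $n,|\X|=2^{O(q)}$.
\end{enumerate}
\end{theorem}

The bounds stated in the introduction follow, because $D\le\log_2|\X|$ and because $k$ can be increased by adding an unused color. We need a standard fact about short messages.

\begin{lemma}\label{lem:forget}
Let $X=(X_1,\dots,X_N)$ have i.i.d.\ entries, and let $X'$ be distributed as $X_1$. Let $J$ be uniform in $\{1,\dots,N\}$, and suppose that $X$, $X'$, $J$ and a further variable $E$ are independent. If $R$ is an $m$-bit function of $(E,X)$, then $(E,R,J,X_J)$ and $(E,R,J,X')$ are within total variation distance $\sqrt{m/N}$.
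\end{lemma}
\begin{proof}
By independence, $\sum_jI(X_j;E,R)\le I(X;R\mid E)\le m$. Apply Pinsker's inequality for each $j$, and average using concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Notation in this proof is local. Each metric is the shortest-path metric of a graph, truncated at $5$. The window contains the whole stream. The graph has one isolated vertex per color. To \emph{block} a color of quota $1$, we insert its isolated vertex with that color. A solution of radius below $5$ must then choose that vertex, and can choose no other point of the color.

\smallskip\noindent(a) We reduce from \textsc{Index}, as Kale \cite{Kale} does for matroid center. Alice has $A\subseteq\{1,\dots,N\}$, Bob has $i$, and a message that lets Bob decide whether $i\in A$ needs $\Omega(N)$ bits \cite{KNR}. Let $N=n-3$. Take vertices $c_j,h_j,x_j$ for $j\le N$, edges $x_jc_j$, and edges $h_jc_{j'}$ for $j\ne j'$. Red has quota $2$ and blue has quota $1$.

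Alice inserts $c_j$ in red for all $j\in A$. Bob inserts $h_i$ in red and $x_i$ in blue, and blocks blue. If $i\in A$, then $c_i$, $h_i$ and the isolated vertex give radius $1$. A solution of radius below $3$ cannot use $x_i$, and the only other stream point within distance $2$ of $x_i$ is $c_i$. So a correct output contains $c_i$ exactly when $i\in A$.

\smallskip\noindent(c) \emph{The graph.} Let $L=\{1,\dots,q\}\times\{0,1\}$ and $V=L\cup\{0,1\}$. For $y\in\{0,1\}^q$, let $L(y)=\{(j,y_j):j\le q\}$. The vertices are
\[
g_{v,u,a},\qquad h_{v,u,a,\sigma},\qquad c_{v,a,w,\tau},\qquad x_{a,w,y,b},
\]
where $v\in V$, $u\in L$, $a,w,y\in\{0,1\}^q$, $b\in\{0,1\}$, and $\sigma,\tau\in\{1,\dots,16\}$ are \emph{tags}. The edges are
\begin{align*}
g_{v,u,a}&\sim h_{v,u,a',\sigma}&&\text{if }a\ne a',\\
h_{v,u,a,\sigma}&\sim c_{v,a,w,\tau}&&\text{if }u\notin L(w),\\
c_{v,a,w,\tau}&\sim x_{a,w,y,b}&&\text{if }v\in L\setminus L(y)\text{ or }v=b.
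\end{align*}
The $g$-vertices share a color of quota $|V||L|$. All other quotas are $1$. An $h$-vertex has color $(v,u)$. A $c$-vertex has color $v$ if $v\in L$, and the $c$-vertices with $v\in\{0,1\}$ share a single color. The $x$-vertices share one more color. Thus $k=O(q^2)$.

\emph{The stream.} There are four stages. All draws are uniform and independent.
\begin{enumerate}
\item For each $a'$, draw a record $(\sigma_{a'},w_{a'})$, and insert $h_{v,u,a',\sigma_{a'}}$ for all $v\in V$ and $u\in L(w_{a'})$. Then draw $a$, and let $(\sigma,w)$ be its record.
\item For each $w'$, draw a record $(\tau_{w'},y_{w'},b_{w'})$, and insert $c_{v,a,w',\tau_{w'}}$ for all $v\in L(y_{w'})\cup\{b_{w'}\}$. Let $(\tau,y,b)$ be the record of $w$.
\item Set $\beta_y=b$, and draw a bit $\beta_{y'}$ for each $y'\ne y$. Insert $x_{a,w,y',\beta_{y'}}$ for all $y'$.
\item Insert $g_{v,u,a}$ for all $v,u$. Block the color of the $x$-vertices, the colors $(v,u)$ with $u\notin L(w)$, and the colors $v\in L\setminus L(y)$.
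\end{enumerate}
Within each stage, points are inserted in a fixed order of their indices.

Choose as centers the points of stage~4, the stream's $h$-vertices with index $a$, and its $c$-vertices with index $w$. This set is fair. Its $g$-vertices are adjacent to all other $h$-vertices of the stream. Its $h$-vertices are adjacent to all other $c$-vertices, since $L(w)\not\subseteq L(w')$ for $w'\ne w$. Likewise its $c$-vertices are adjacent to all $x$-vertices with $y'\ne y$. Finally, $x^*=x_{a,w,y,b}$ is adjacent to $c_{b,a,w,\tau}$. So the optimal radius is at most $1$.

\emph{What a correct output reveals.} It contains a center, not an $x$-vertex, joined to $x^*$ by a path of at most four edges. We list the possible sequences of vertex types along the path.
\begin{itemize}
\item $xc$ and $xcxc$ end at a $c$-vertex with indices $a,w$. In the stream, these have tag $\tau$.
\item $xch$, $xcxch$ and $xchch$ end at an $h$-vertex with index $a$. In the stream, these have tag $\sigma$.
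\item $xchc$ ends at a $c$-vertex that has a blocked color or has $v=b$.
\item $xchg$ ends at a $g$-vertex with index $a'\ne a$, which is not in the stream.
\item $xchgh$ ends at an $h$-vertex with $u\notin L(w)$, whose color is blocked.
\end{itemize}
From any output, read three guesses: the tag of its first $h$-vertex with index $a$, the tag of its first $c$-vertex with indices $a,w$, and the value $v$ of its first $c$-vertex with $v\in\{0,1\}$. Use a default where there is no such vertex. A fair output has at most one vertex of the last kind. So for a correct output, at least one guess equals the corresponding entry of $(\sigma,\tau,b)$.

\emph{Small memory cannot guess.} Suppose the algorithm keeps $m$ bits. We apply Lemma~\ref{lem:forget} three times, with $N=2^q$. Each time $R$ is the memory after the stage. The variable $E$ consists of the algorithm's coins, the earlier memory states, and the previously selected values other than $J$.

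First, with $J=a$, replace $(\sigma,w)$ by a fresh record in all that follows stage~1. Now $w$ is uniform and independent of everything that determines the memory after stage~2. So, with $J=w$, we may replace $(\tau,y,b)$ by a fresh record in all that follows stage~2. Now $\beta$ is a uniform table, independent of $y$, and $b=\beta_y$. So, with $J=y$, we may replace $b$ by a fresh bit after stage~3.

In the final experiment the guesses are independent of $(\sigma,\tau,b)$, so the probability that one is right is at most $\frac1{16}+\frac1{16}+\frac12=\frac58$. Hence $\frac23\le\frac58+3\sqrt{m/2^q}$, and $m=\Omega(2^q)$.

\smallskip\noindent(b) Simplify the construction of (c). Drop the $g$-vertices, the index $a$ and stage~1, and draw $w$ uniformly. Replace the $h$-vertices by vertices $h_{v,w'}$, adjacent to $c_{v,w'',\tau'}$ for all $w''\ne w'$ and all $\tau'$. They share one color of quota $|V|$, so $k=O(q)$. Stage~4 inserts $h_{v,w}$ for all $v$, and blocks the color of the $x$-vertices and the colors $v\in L\setminus L(y)$.

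The points of stage~4 and the stream's $c$-vertices with index $w$ again give radius $1$. Paths of at most three edges from $x^*$ to a possible center have type $xc$, $xcxc$, $xchc$ or $xch$. The first three are as before. The last ends at some $h_{v,w'}$ with $w'\ne w$, which is not in the stream. So a correct output reveals $\tau$ or $b$, and the last two replacements give $\frac23\le\frac1{16}+\frac12+2\sqrt{m/2^q}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Knowing the metric space reduces the space needed for a sliding-window $(3+\eps)$-approximation of fair center from exponential to quadratic in the dimension. With space polynomial in the dimension, the best ratio is $3$ for fixed $k$, and $5$ if the dependence on $k$ must be polynomial as well. Three questions remain open. The exponents in our upper and lower bounds differ by a factor $\log^2k$ for ratios between $3$ and $4$. For ratios between $4$ and $5$, the exponent lies between $\sqrt k$ and $k\log^2k$. Finally, outside Euclidean space our updates enumerate a ball of the grid, and we do not know for which other spaces they can be made polynomial in the dimension.

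\end{document}
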